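# Sign consistency of the Lasso under $L^r$ cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Lasso tuned by $V$-fold cross-validation, for fixed $V$, when the test residuals are measured by $|\cdot|^r$. Lecué and Mitchell suggested that a small $r$ might yield sign consistency. In the Gaussian linear model of fixed dimension, under the irrepresentable condition, we prove that their procedure is sign consistent if and only if $r<1/2$. The selected parameter is then of order $n^{-1/(3-2r)}$, and its limit law is that of the minimizer of a fractional Brownian motion with parabolic drift. The probability of a wrong sign is $n^{-\theta_r+o(1)}$, where $\theta_r=(1-2r)^2/(12-8r)$. Consistency persists in dimension $n^\gamma$ for $\gamma<(1-2r)/(3-2r)$, and this exponent is sharp. With a cap on the model size, it extends to $p\gg n$.

**AMS 2000 subject classifications:** Primary 62J07; secondary 60G22.

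**Keywords and phrases:** Cross-validation, Lasso, sign consistency, fractional Brownian motion, persistence.

## 1. Introduction

In this paper, we ask how the loss used on the test samples affects the variables selected by a cross-validated Lasso. Under the irrepresentable condition, the Lasso recovers the signs of the regression vector when its parameter $\lambda$ is well chosen (cf. [19] and [17]). In fixed dimension this requires $\lambda\gg n^{-1/2}$, and tuning for prediction does not meet that requirement (cf. [10]). Cross-validation (CV) with the quadratic loss gives nearly optimal prediction rates (cf. [3]), but Choudhury and Das [4] showed that, in fixed dimension, it selects $\lambda=O_P(n^{-1/2})$ and is not consistent for variable selection. The usual remedies put almost all the data in the test samples (cf. [14] and [5]) or add a cleaning stage (cf. [18]).

Lecué and Mitchell [9, Section 4.1] defined the CV criterion of the Lasso with the loss $|\cdot|^r$ for every $r>0$. They suggested that sign consistency might hold for $r$ near $0$. Their theorems concern prediction only, and their simulations showed no gain from lowering $r$. There is also a theoretical reason for doubt. In the Gaussian model, the $L^r$ risk is an increasing function of the quadratic risk, so all values of $r$ rank regression vectors in the same way. To our knowledge the question has not been studied since. We prove that the suggestion is nevertheless correct, and we determine for which $r$, at what speed and up to which dimension.

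Our framework is the following. We observe a set $D^{(n)}$ of $n$ independent copies of $(X,Y)$, where
$$Y=\langle X,\beta^*\rangle+\sigma\varepsilon,\qquad X\sim\mathcal N(0,\Sigma)\text{ in }\mathbb R^p,\qquad \varepsilon\sim\mathcal N(0,1),$$
and $X$ is independent of $\varepsilon$. The noise level $\sigma>0$ is fixed and unknown, while $p$, $\Sigma$ and $\beta^*$ may depend on $n$. We write $z=\operatorname{sign}(\beta^*)\in\{-1,0,1\}^p$, $S$ for the support of $\beta^*$, $s=|S|$ and $\|\delta\|^2=\delta^t\Sigma\delta$. An estimator is *sign consistent* when its sign vector equals $z$ with probability tending to one. For $0<r<1/2$, we set
$$H=r+\frac12,\qquad \tau=n^{-1/(3-2r)},\qquad \gamma_r=\frac{1-2r}{3-2r},\qquad \theta_r=\frac{(1-2r)^2}{4(3-2r)}.$$
Thus $n^{-1/2}\tau^H=\tau^2$ and $n\tau^2=n^{\gamma_r}$.

Informally, consistency comes from the fluctuations of the criterion. When $r<1/2$, the cusp of the loss makes the criterion behave, at distance $t$ from $\beta^*$, like $t^2+n^{-1/2}W(t)$, where $W$ is a fractional Brownian motion of index $H$. Such a function almost surely dips below its value at $0$. Its minimizer is of order $\tau$, and since $n^{-1/2}\ll\tau\ll1$, it falls in the range where the Lasso has the right signs.

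Nonstandard rates for $L^r$ regression estimators with small $r$ are known (cf. [8], and [6] for the general method). So is the link between cusps and fractional Brownian motion (cf. [12] and [7]). Our contribution is their effect on tuning and variable selection, including the exact error exponent and the critical dimension.

Section 2 presents the procedures and the positive results. Section 3 contains the matching lower bounds. All proofs are in Section 4.

## 2. Procedures and sign consistency

### 2.1. The $L^r$ cross-validation procedures

Fix $V\ge2$ and let $n$ be a multiple of $V$. Split the data into test sets $B_1,\dots,B_V$ of size $n_C=n/V$. Their complements $D_1,\dots,D_V$ are the training sets, of size $n_V=n-n_C$. We also put $D_0=D^{(n)}$. For $0\le k\le V$ and $\lambda>0$, let
$$\hat\beta_k(\lambda)=\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \frac1{|D_k|}\sum_{i\in D_k}(Y_i-\langle X_i,\beta\rangle)^2+2\lambda|\beta|_1 .$$
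Almost surely, these minimizers are unique (cf. [15]). The criterion of [9] is
$$R^{(r)}_{n,V}(\lambda)=\frac1n\sum_{k=1}^V\sum_{i\in B_k}\big|Y_i-\langle X_i,\hat\beta_k(\lambda)\rangle\big|^r .$$

Given a grid $\mathcal G$ and an integer $d\le p$, let $\mathcal G_d$ be the set of $\lambda\in\mathcal G$ for which $\hat\beta_1(\lambda),\dots,\hat\beta_V(\lambda)$ each have at most $d$ nonzero coordinates. Let $\hat\lambda$ be the smallest minimizer of $R^{(r)}_{n,V}$ over $\mathcal G_d$, or $\max\mathcal G$ if this set is empty. The choice $d=p$ imposes no restriction and gives the selection rule of [9].

The **modified CV** estimator, its **averaged version** and the **refitted** estimator are
$$\bar\beta_{mCV}=\hat\beta_V(\hat\lambda),\qquad \bar\beta_{amCV}=\frac1V\sum_{k=1}^V\hat\beta_k(\hat\lambda),\qquad \bar\beta_{VCV}=\hat\beta_0(\hat\lambda).$$

### 2.2. Assumptions

**(L)** *We have $1\le s<p$, and there is $K\ge1$, independent of $n$, such that:*

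1. *the eigenvalues of $\Sigma$ lie in $[1/K,K]$;*
2. *$|\Sigma_{S^cS}\Sigma_{SS}^{-1}z_S|_\infty\le1-1/K$;*
3. *$\min_{j\in S}|\beta_j^*|\ge n^{-1/3}/K$;*
4. *the grid $\mathcal G\subset(0,\infty)$ is deterministic, has at most $n^K$ points, and meets every closed interval of length $K/n$ in $[0,1/K]$.*

The second point is the irrepresentable condition. The fourth holds for the grid $\{1/n,2/n,\dots,1\}$.

Define $v\in\mathbb R^p$ by $v_S=\Sigma_{SS}^{-1}z_S$ and $v_{S^c}=0$, and put $u=v/\|v\|$. Note that $\|v\|^2=\langle z,v\rangle\in[s/K,Ks]$.

### 2.3. Sign consistency for $r<1/2$

**Theorem 2.1.** *Assume (L) and let $0<r<1/2$. Suppose that $s\le d\le p$ and $d\log p\le n^{\gamma+o(1)}$ for some $\gamma\in[0,\gamma_r)$. Then each of the three estimators $\bar\beta$ satisfies*
$$\mathbb P\big(\operatorname{sign}(\bar\beta)\ne z\big)\le n^{-(\gamma_r-\gamma)(1-2r)/4+o(1)} .$$

The next result describes the selected parameter. Put $\mu_q=\mathbb E|\varepsilon|^q$ and
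$$a=\frac{r\mu_r}2,\qquad b=\Big(\frac{\mu_{2r+1}}{\sqrt{2\pi}}\int_{\mathbb R}\big(|e-1|^r-|e|^r\big)^2de\Big)^{1/2}.$$
The integral is finite exactly when $r<1/2$. Let $W$ be a standard fractional Brownian motion of index $H$.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, both $\hat\lambda\|v\|/(\sigma\tau)$ and $\|\bar\beta-\beta^*\|/(\sigma\tau)$ converge in distribution to*
$$\operatorname*{argmin}_{x\ge0}\ \big\{ax^2+bW(x)\big\}.$$
*This minimizer is almost surely unique and positive. Its law depends only on $r$.*

**Remark 2.3.** These results have a simple reading in terms of the margin assumption of [9]. Near $\beta^*$, the $L^r$ loss with $r<1/2$ has margin parameter $\kappa=1/H>1$, by (4.1) and (4.3) below. The corresponding residual $n^{-\kappa/(2\kappa-1)}$ in [9, Theorem 2.4] equals $\tau^2$. Theorem 2.2 shows that the selected Lasso has an excess risk of exactly this order, which is the price of its sign consistency.

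## 3. Lower bounds

In this section $d=p$, so that $\bar\beta_{mCV}$ is the estimator for which the suggestion was made in [9].

### 3.1. Fixed dimension

**Theorem 3.1.** *Assume (L), with $p$, $\Sigma$ and $\beta^*$ fixed. If $0<r<1/2$, then*
$$\mathbb P\big(\operatorname{sign}(\bar\beta_{mCV})\ne z\big)=n^{-\theta_r+o(1)} .$$

**Theorem 3.2.** *Assume (L), with $p$, $\Sigma$ and $\beta^*$ fixed. If $r\ge1/2$, then*
$$\liminf_{n\to\infty}\mathbb P\big(\operatorname{sign}(\bar\beta_{mCV})\ne z\big)>0 .$$

### 3.2. The critical dimension

Without a cap, Theorem 2.1 covers $p\le n^\gamma$ for every $\gamma<\gamma_r$. Once $p\ge n^{\gamma_r}$, the overfitted part of the Lasso path also reaches distance $\tau$ from $\beta^*$, and it benefits from fluctuations of the same size.

**Theorem 3.3.** *Assume (L) with $\Sigma=I_p$, and let $0<r<1/2$. Suppose that $s\log p\le n^\gamma$ for some $\gamma<\gamma_r$, and that $p\ge n^{\gamma_r}$. Then*
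$$\liminf_{n\to\infty}\mathbb P\big(\operatorname{sign}(\bar\beta_{mCV})\ne z\big)>0 .$$

In this setting, any cap $d\ge s$ with $d\log p\le n^\gamma$ restores consistency, by Theorem 2.1.

**Remark 3.4.** The simulations of [9, Section 6] used $n=100$, $p=200$ and $r\in\{2,3/2,1,1/2,1/5\}$. Their setting differs from ours, but their negative outcome agrees with our results. Only $r=1/5$ is below $1/2$. For this value, $n^{\gamma_r}<3$ and $\theta_r=9/260$.

## 4. Proofs

Dividing $Y$, $\beta^*$ and $\mathcal G$ by $\sigma$ changes only $K$, so we take $\sigma=1$. Positive constants $c,C$ do not depend on $n$, and $n$ is assumed large.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. The complement is then called *negligible*. We write $U\prec U'$ if, for every $\eta>0$, $|U|\le n^\eta U'$ w.o.p. All such estimates below are uniform, so by a union bound they hold simultaneously over the grid.

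Let $P$ be the law of $(X,\varepsilon)$, and let $P_n$ and $P_{B_k}$ be the empirical measures of the whole sample and of $B_k$. Put
$$\ell_\delta(x,e)=|e-\langle x,\delta\rangle|^r-|e|^r,\qquad \delta_k(\lambda)=\hat\beta_k(\lambda)-\beta^*,\qquad M(\lambda)=\frac1V\sum_{k=1}^VP_{B_k}\ell_{\delta_k(\lambda)} .$$
The difference $R^{(r)}_{n,V}-M$ does not depend on $\lambda$, so $\hat\lambda$ minimizes $M$ over $\mathcal G_d$. Moreover,
$$P\ell_\delta=\Lambda(\|\delta\|),\qquad \Lambda(t)=\mu_r\big((1+t^2)^{r/2}-1\big). \tag{4.1}$$
We have $\Lambda(t)\sim at^2$ at $0$ and $\Lambda(t)\asymp t^r$ for $t\ge1$. If $r\le2$, then $0\le\Lambda'(t)\le2at$.

Except in Section 4.6, we assume $r<1/2$.

### 4.1. Preliminaries on the validation process

Since $|y^r-1|\le\min(|y-1|^r,|y-1|)$ for $y\ge0$,
$$|\ell_\delta(x,e)|\le\min\big(|\langle x,\delta\rangle|^r,\ |\langle x,\delta\rangle|\,|e|^{r-1}\big). \tag{4.2}$$
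For $q\ge2$, a change of variable gives
$$\int_{\mathbb R}|\ell_\delta-\ell_{\delta'}|^q(x,e)\,de=|\langle x,\delta-\delta'\rangle|^{qr+1}\int_{\mathbb R}\big||e-1|^r-|e|^r\big|^qde .$$
The last integral is finite, and the density $\varphi$ of $\varepsilon$ is bounded. Hence
$$P|\ell_\delta-\ell_{\delta'}|^q\le C_q\|\delta-\delta'\|^{qr+1}. \tag{4.3}$$

**Lemma 4.1.** *(a) If $\delta$ and $\delta'$ are functions of $D_k$, where $1\le k\le V$, then*
$$(P_{B_k}-P)(\ell_\delta-\ell_{\delta'})\prec n^{-1/2}(\|\delta-\delta'\|+1/n)^H .$$
*(b) Let $0<\eta<1/3$. W.o.p., $M(\lambda)\ge n^\eta\tau^2$ for all $\lambda\in\mathcal G$ such that $\max_{1\le k\le V}\|\delta_k(\lambda)\|\ge n^\eta\tau$.*

*Proof.* Put $t=\|\delta-\delta'\|+1/n$ and condition on $D_k$. By Rosenthal's inequality and (4.3), the $q$-th absolute moment of the variable in (a) is at most
$$C_q\big((n^{-1/2}t^H)^q+n^{1-q}t^{qr+1}\big)\le2C_q(n^{-1/2}t^H)^q .$$
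Markov's inequality with $q$ large gives (a).

For $\delta=\delta_k(\lambda)$, part (a) gives $(P_{B_k}-P)\ell_\delta\prec\tau^{2-H}(\|\delta\|+1/n)^H$. The same argument with (4.2) gives $(P_{B_k}-P)\ell_\delta\prec n^{-1/2}\|\delta\|^r$. Use the first bound and Young's inequality when $\|\delta\|\le1$, and the second bound otherwise. We obtain, w.o.p.,
$$P_{B_k}\ell_\delta\ge\Lambda(\|\delta\|)/2-n^\eta\tau^2 .$$
Averaging over $k$ proves (b), since $\Lambda(n^\eta\tau)\ge cn^{2\eta}\tau^2$. □

The next lemma uses the representation of fractional Brownian motion by cusp functions (cf. [7]).

**Lemma 4.2.** *There are jointly Gaussian centered processes $G$ and $\mathbb W$ on $\mathbb R^p$ such that $G$ has the covariance of $(\ell_\delta)_\delta$ under $P$, $\mathbb W(0)=0$,*
$$\mathbb E(\mathbb W(\delta)-\mathbb W(\delta'))^2=\|\delta-\delta'\|^{2H},$$
*and $\mathbb E(G(\delta)-b\mathbb W(\delta))^2\le C\|\delta\|^2$ whenever $\|\delta\|\le1$.*

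*Proof.* Let $\mathcal I$ be an isonormal Gaussian process on $L^2(\mathcal N(0,\Sigma)\otimes de)$. Set
$$G(\delta)=\mathcal I\big((\ell_\delta-P\ell_\delta)\sqrt{\varphi(e)}\big),\qquad b\,\mathbb W(\delta)=\mathcal I\big(\ell_\delta\sqrt{\varphi(0)}\big).$$
The covariances are as stated. By (4.2), the variance of the difference is at most
$$2\Lambda(\|\delta\|)^2+2\|\delta\|^2\int|e|^{2r-2}\big(\sqrt{\varphi(e)}-\sqrt{\varphi(0)}\big)^2de,$$
and this integral is finite. □

For every $t>0$, the field $t^{-H}\mathbb W(t\,\cdot)$ has the law of $\mathbb W$. The process $x\mapsto\mathbb W(-xu)$ has the law of $W$.

We compare the data with these processes by Lindeberg's method with a smoothed maximum (cf. [2]). Inequalities between vectors are understood coordinatewise.

**Lemma 4.3.** *Let $U$ be a sum of independent centered vectors $U_i$ in $\mathbb R^N$, and let $\Gamma$ be a centered Gaussian vector with the same covariance. For $y\in\mathbb R^N$ and $h>0$,*
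$$\mathbb P(U\le y)\le\mathbb P(\Gamma\le y+h)+Ch^{-3}\log^4(3N)\sum_i\mathbb E|U_i|_\infty^3 .$$
*The same holds with $U$ and $\Gamma$ exchanged in the two probabilities.*

*Proof.* Let $g:\mathbb R\to[0,1]$ be a fixed smooth function, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. With $t=2\log(3N)/h$, put
$$f(x)=g\Big(\frac1{th}\log\sum_je^{t(x_j-y_j)}\Big).$$
Then $1_{x\le y}\le f(x)\le1_{x\le y+h}$. The absolute values of the third partial derivatives of $f$ sum to at most $Ch^{-3}\log^2(3N)$. Replace the $U_i$ one at a time by independent centered Gaussian vectors $\Gamma_i$ with the same covariances, and apply Taylor's formula. It remains to note that $\mathbb E|\Gamma_i|_\infty^3\le C\log^{3/2}(3N)\,\mathbb E|U_i|_\infty^3$. □

We apply this lemma to polynomially many variables $\sqrt n(P_n-P)\ell_\delta$, where the vectors $\delta$ lie in a deterministic plane and satisfy $\|\delta\|\le A\tau$ with $A\ge1$. Then $\sup_\delta|\langle X,\delta\rangle|\le A\tau R$ with $R^2\sim\chi^2_2$. Integrating (4.2) gives $P\sup_\delta|\ell_\delta|^3\le C(A\tau)^{3r+1}$. For $h\ge cn^{-H/2}$, the error term is therefore at most
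$$n^{3H/2-1/2+o(1)}(A\tau)^{3r+1}\le A^3\,n^{-\theta_r-2r^2/(3-2r)+o(1)} . \tag{4.4}$$

Finally, we use Molchan's theorem [11], which states that, as $y\downarrow0$,
$$\Pi(y):=\mathbb P\Big(\min_{[0,1]}W\ge-y\Big)=y^{(1-H)/H+o(1)} . \tag{4.5}$$

### 4.2. Preliminaries on the Lasso path

We work under the assumptions of Theorem 2.1. Put
$$L=\log p+\log^2n,\qquad \rho=\sqrt{dL/n},\qquad \omega=\rho/\tau\le n^{-(\gamma_r-\gamma)/2+o(1)} .$$
Let $\lambda_0=C_0\sqrt{L/n}$ and $\lambda_1=c_0n^{-1/3}/\|v\|$, with $C_0$ large and $c_0$ small. Then $\lambda_0\|v\|\le C\rho\ll\tau\ll\lambda_1\|v\|$.

**Lemma 4.4.** *W.o.p., for all $0\le k\le V$ and $\lambda>0$:*

1. *if $\lambda_0\le\lambda\le\lambda_1$, then $\operatorname{sign}\hat\beta_k(\lambda)=z$;*
2. *if $\lambda\le\lambda_1$ and $\hat\beta_k(\lambda)$ has at most $d$ nonzero coordinates, then $\|\delta_k(\lambda)+\lambda v\|\le C\rho$;*
3. *if $\lambda\ge\lambda_1$, then $\|\delta_k(\lambda)\|\ge cn^{-1/3}$.*

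*Proof.* Drop the index $k$. Let $m$, $\mathbf X$ and $\boldsymbol\varepsilon$ be the size, design matrix and noise vector of the training set. Put $\hat\Sigma=\mathbf X^t\mathbf X/m$ and $\xi=\mathbf X^t\boldsymbol\varepsilon/m$. The Lasso is characterized by
$$\hat\Sigma\delta(\lambda)=\xi-\lambda\hat g,\qquad \hat g\in\partial|\cdot|_1(\hat\beta(\lambda)). \tag{4.6}$$
Standard Gaussian estimates and a union bound give, w.o.p.,
$$|\xi|_\infty\le C\sqrt{L/n},\qquad \max_{|A|\le2d}\|\hat\Sigma_{AA}-\Sigma_{AA}\|_{op}\le C\rho .$$

For point 1, we use the primal-dual construction of [17]. Define $\tilde\delta_S=\hat\Sigma_{SS}^{-1}(\xi_S-\lambda z_S)$ and $\tilde\delta_{S^c}=0$. For $\lambda\le\lambda_1$, we have $\|\tilde\delta+\lambda v\|\le C\rho$, so $\beta^*+\tilde\delta$ has sign vector $z$. Its residual vector is
$$\mathbf r=\boldsymbol\varepsilon^\perp+\lambda\mathbf X_S\hat\Sigma_{SS}^{-1}z_S,$$
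where $\boldsymbol\varepsilon^\perp$ is the component of $\boldsymbol\varepsilon$ orthogonal to the columns of $\mathbf X_S$.

For $j\notin S$, write $\mathbf X_j=\mathbf X_S\Sigma_{SS}^{-1}\Sigma_{Sj}+E_j$, with $E_j$ independent of $(\mathbf X_S,\boldsymbol\varepsilon)$. Given this pair, $E_j^t\boldsymbol\varepsilon^\perp/m$ and $E_j^t\mathbf X_S\hat\Sigma_{SS}^{-1}z_S/m$ are centered Gaussian variables. W.o.p., their variances are at most $C/n$ and $Cs/n$. Hence, w.o.p., for all $j\notin S$ and $\lambda\ge\lambda_0$,
$$|\mathbf X_j^t\mathbf r|/m\le(1-1/K)\lambda+C\sqrt{L/n}+C\rho\lambda<\lambda .$$
Thus $\delta(\lambda)=\tilde\delta$ on $[\lambda_0,\lambda_1]$. This proves point 1, and point 2 on that interval.

For $\lambda\le\lambda_0$, restrict (4.6) to the union of $S$ and the support of $\hat\beta(\lambda)$. This gives $\|\delta(\lambda)\|\le C\sqrt d(|\xi|_\infty+\lambda)\le C\rho$, which completes point 2.

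For point 3, recall that $|\hat\beta(\lambda)|_1$ is nonincreasing in $\lambda$. For $\lambda\ge\lambda_1$,
$$\begin{aligned}C\sqrt s\,\|\delta(\lambda)\|&\ge-\langle z,\delta(\lambda)\rangle\ge|\beta^*|_1-|\hat\beta(\lambda_1)|_1\\&=-\langle z,\delta(\lambda_1)\rangle\ge\lambda_1\|v\|^2-C\sqrt s\,\rho\ge c\sqrt s\,n^{-1/3}.\qquad\square\end{aligned}$$

We can now remove the dependence between the folds. Put $x(\lambda)=\lambda\|v\|/\tau$ and
$$N_n(x)=\tau^{-H}\sqrt n(P_n-P)\ell_{-\tau xu},\qquad Z_n(x)=\tau^{-2}\Lambda(\tau x)+N_n(x).$$
Apply Lemma 4.1(a) in each fold, with $\delta=\delta_k(\lambda)$ and $\delta'=-\lambda v$. Together with Lemma 4.4 and the bound on $\Lambda'$, it gives
$$\tau^{-2}M(\lambda)-Z_n(x(\lambda))\prec\omega^H(1+x(\lambda)),\qquad\lambda\in\mathcal G_d\cap(0,\lambda_1]. \tag{4.7}$$
Taking $\delta'=0$ instead gives
$$\tau^{-2}M(\lambda)\prec\omega^H,\qquad\lambda\in\mathcal G_d\cap(0,2\lambda_0]. \tag{4.8}$$

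W.o.p., $\mathcal G_d$ contains $\mathcal G\cap[\lambda_0,\lambda_1]$, so the set in (4.8) is not empty. By Lemma 4.1(b) and point 3 of Lemma 4.4, $M(\lambda)\ge\tau^2$ for all grid points $\lambda>\lambda_1$. Therefore $\hat\lambda\le\lambda_1$ w.o.p.

Let $\mathcal X$ be the deterministic set $x(\mathcal G\cap[\lambda_0,\lambda_1])$. For fixed $A>0$, every point of $[0,A]$ is within $C\omega$ of $\mathcal X\cap[0,A]$.

### 4.3. Proof of Theorem 2.1

By Lemma 4.4, it suffices to bound $\mathbb P(\hat\lambda<\lambda_0)$. Fix $\eta>0$ so small that $y=n^\eta\omega^H$ tends to zero polynomially.

Suppose that $\hat\lambda<\lambda_0$. Outside a negligible event, (4.8) gives $M\ge M(\hat\lambda)\ge-y\tau^2$ on $\mathcal G_d$. Then (4.7) and $\Lambda(t)\le at^2$ give
$$N_n(x)\ge-ax-3y\qquad\text{for all }x\in\mathcal X\cap[0,1].$$

We make three replacements in this event, each costing at most $y$ in the barrier.

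- Lemma 4.3 replaces $N_n(x)$ by $\tau^{-H}G(-\tau xu)$. Since $\tau^Hy\ge n^{-H/2}$, the error in probability is $o(n^{-\theta_r})$ by (4.4).
- Lemma 4.2 replaces this process by $bW(x)$. The difference is $\prec\tau^{1-H}=n^{-1/2}/\tau\le\omega^H$.
- The grid is replaced by $[0,1]$, since $\sup_{|x-x'|\le C\omega}|W(x)-W(x')|\prec\omega^H$ on this interval.

It follows that
$$\mathbb P(\hat\lambda<\lambda_0)\le\mathbb P\big(bW(x)+ax\ge-6y\text{ on }[0,1]\big)+o(n^{-\theta_r}).$$

We remove the drift by a change of measure, as in [1]. Since $2H\ge1$,
$$\mathbb E\,W(x)W(1)=\tfrac12\big(1+x^{2H}-(1-x)^{2H}\big)\ge x/2\qquad\text{on }[0,1].$$
With $t=2a/b$, the Cameron–Martin formula and Hölder's inequality give
$$\begin{aligned}\mathbb P\big(bW(x)+ax\ge-6y\text{ on }[0,1]\big)&\le\mathbb E\Big[1_{\min_{[0,1]}W\ge-6y/b}\;e^{tW(1)-t^2/2}\Big]\\&\le C_\eta\,\Pi(6y/b)^{1-\eta}.\end{aligned} \tag{4.9}$$
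Apply (4.5) and let $\eta\downarrow0$. The resulting exponent is
$$(\gamma_r-\gamma)(1-H)/2=(\gamma_r-\gamma)(1-2r)/4\le\theta_r.\qquad\square$$

### 4.4. Proof of Theorem 2.2

By Lemma 4.2, the covariances of $N_n$ converge to those of $bW$. By (4.3), Lyapunov's sums of third moments are $O((n\tau)^{-1/2})$. Also by (4.3),
$$\mathbb E(N_n(x)-N_n(x'))^2\le C|x-x'|^{2H}.$$
Since $2H>1$, Kolmogorov's criterion gives tightness in $C[0,A]$ and the bound $\mathbb E\sup_{[0,A]}N_n^2\le CA^{2H}$. Thus $Z_n$ converges in distribution, locally uniformly, to $Z(x)=ax^2+bW(x)$.

We have $\tau^{-2}\Lambda(\tau x)\ge2cx^2$ for $x\le1/\tau$. Chebyshev's inequality on dyadic intervals therefore gives
$$\mathbb P\big(Z_n(x)\ge cx^2\text{ on }[A,1/\tau]\big)\ge1-CA^{2H-4}.$$
With (4.7) and (4.8), this shows that $x(\hat\lambda)$ is tight. On the event $\{x(\hat\lambda)\le A\}$, (4.7) and the vanishing mesh of $\mathcal X$ give
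$$\tau^{-2}\min_{\mathcal G_d}M=Z_n(x(\hat\lambda))+o_P(1)=\min_{[0,A]}Z_n+o_P(1). \tag{4.10}$$

The process $Z$ tends to infinity almost surely. A continuous Gaussian process on $[0,\infty)$ with nondegenerate increments has almost surely at most one minimizer [6, Lemma 2.6]. Hence $x(\hat\lambda)$ converges in distribution to the minimizer of $Z$. Letting $y\downarrow0$ in (4.9) shows that $\min Z<0$ almost surely, so this minimizer is positive.

Finally, with probability tending to one, $\|\delta_k(\hat\lambda)+\hat\lambda v\|\le C\rho=o(\tau)$ for all $0\le k\le V$. This gives the statement on $\bar\beta$. □

### 4.5. Proof of Theorem 3.1

We begin with an observation that holds for every $r>0$ and is used in all three lower bounds. Let $\mathcal G^*$ be the set of $\lambda\in\mathcal G$ for which $\hat\beta_1(\lambda),\dots,\hat\beta_V(\lambda)$ all have sign vector $z$. Permuting the blocks preserves $\hat\lambda$ and the law of the data, and it permutes these estimators. So, for any $\lambda'\in\mathcal G$ and with $\min\emptyset=\infty$,
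$$\mathbb P\big(\operatorname{sign}(\bar\beta_{mCV})\ne z\big)\ge\frac1V\mathbb P(\hat\lambda\notin\mathcal G^*)\ge\frac1V\mathbb P\Big(M(\lambda')<\min_{\mathcal G^*}M\Big). \tag{4.11}$$

The upper bound in Theorem 3.1 is Theorem 2.1 with $\gamma=0$. For the lower bound, take $\lambda'=\min\mathcal G\le K/n$, put $\nu=n^{-1/2}$ and fix a small $\eta>0$. Choose $w$ with $\|w\|=1$ and $(\Sigma w)_S=0$, which is possible because $s<p$. Then $w^t\Sigma u=0$.

*Step 1: an event forcing failure.* Put $\Xi_k=\sqrt nP_{B_k}(\varepsilon X)$ and
$$\mathcal E_1=\Big\{\max_{1\le k\le V}|\Xi_k-\Sigma w|_\infty\le2n^{-\eta}\Big\}.$$
On $\mathcal E_1$, every training set has $\xi=\nu\Sigma w+O(\nu n^{-\eta})$. Moreover, $\|\hat\Sigma-\Sigma\|_{op}\prec\nu$. Outside a negligible event, (4.6) then gives
$$\|\delta_k(\lambda')-\nu w\|\le C\nu n^{-\eta},\qquad \|\delta_k(\lambda)+\lambda v\|\le C\nu n^{-\eta}+\lambda\nu n^\eta\quad(\lambda\in\mathcal G^*).$$

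Put $T=2n^\eta\tau/\nu=2n^{\gamma_r/2+\eta}$ and $Q(h)=b^{-1}\nu^{-H}\sqrt n(P_n-P)\ell_{\nu h}$. Let $\lambda\in\mathcal G^*$ and $x=\lambda\|v\|/\nu$. If $x>T$, then $M(\lambda)>0$ by Lemma 4.1(b). If $x\le T$, then $\|\delta_k(\lambda)+\lambda v\|\le C\nu n^{-\eta}$. For such $\lambda$, and for $\lambda'$, Lemma 4.1(a) and $0\le\Lambda(t)\le at^2$ give
$$\frac{M(\lambda)}{b\nu^{1+H}}\ge Q(-xu)-o(1),\qquad \frac{M(\lambda')}{b\nu^{1+H}}\le Q(w)+o(1).$$

Let $\mathcal T=[0,T]\cap\{\lambda\|v\|/\nu:\lambda\in\mathcal G\}$ and
$$\mathcal E_2=\{Q(-xu)\ge-3\text{ for all }x\in\mathcal T,\ \ Q(w)\le-4\}.$$
Up to a negligible event, $\mathcal E_1\cap\mathcal E_2$ implies $M(\lambda')<\min_{\mathcal G^*}M$.

*Step 2: Gaussian approximation.* Apply Lemma 4.3, with margin $1$, to the variables $-Q(-xu)$ for $x\in\mathcal T$, to $Q(w)$, and to the coordinates of $\pm n^\eta\Xi_k$. These last coordinates add $n^{3\eta-1/2+o(1)}$ to the error (4.4). The total error is therefore at most
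$$\Delta_n=n^{-\theta_r-2r^2/(3-2r)+4\eta}.$$
Writing $(Q^G,\Xi^G)$ for the Gaussian counterparts, we obtain
$$\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge\mathbb P\Big(\max_k|\Xi^G_k-\Sigma w|_\infty\le n^{-\eta},\ \min_{x\in\mathcal T}Q^G(-xu)\ge-2,\ Q^G(w)\le-5\Big)-\Delta_n .$$

The $\Xi_k^G$ are independent with law $\mathcal N(0,V\Sigma)$, so the first condition has probability at least $cn^{-\eta pV}$. By (4.2), for $\|h\|\le T$, the covariance of $Q(h)$ with any coordinate of $\Xi_k$ is bounded in absolute value by
$$C\nu^{1-H}T=2Cn^{\eta-\theta_r}.$$
So, w.o.p. and on our index set, $Q^G$ differs by $o(1)$ from its regression residual on $\Xi^G$, which is independent of $\Xi^G$. By Lemma 4.2, $Q^G$ can also be coupled with $\mathbb W$ with an error $\prec\nu^{1-H}T$. Consequently,
$$\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge cn^{-\eta pV}\,\mathbb P\big(\mathcal A_1,\ \mathbb W(w)\le-6\big)-2\Delta_n, \tag{4.12}$$
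where $\mathcal A_y=\{\mathbb W(-xu)\ge-y\text{ for all }x\in[0,T]\}$.

*Step 3: persistence with one more constraint.* Put $U_\pm=(\mathbb W(w)\pm\mathbb W(-w))/2$. Since $w^t\Sigma u=0$,
$$\mathbb E\,\mathbb W(\pm w)\mathbb W(-xu)=\tfrac12\big(1+x^{2H}-(1+x^2)^H\big)\le\tfrac12 .$$
Hence $U_-$, whose variance is $4^{H-1}$, is independent of the pair formed by $U_+$ and $(\mathbb W(-xu))_{x\ge0}$.

Let $t=\sqrt{2\eta\log n}$. As $\mathbb EU_+^2\le1$, the Cameron–Martin formula gives
$$\mathbb P(\mathcal A_1,\ U_+>t)\le\mathbb E\big[1_{\mathcal A_1}e^{tU_+-t^2}\big]\le e^{-t^2/2}\,\mathbb P(\mathcal A_{1+t})=n^{-\eta}\,\mathbb P(\mathcal A_{1+t}).$$
By (4.5) and self-similarity, both $\mathbb P(\mathcal A_1)$ and $\mathbb P(\mathcal A_{1+t})$ equal $T^{-(1-H)+o(1)}$. The left-hand side above is thus $o(\mathbb P(\mathcal A_1))$, and
$$\mathbb P\big(\mathcal A_1,\ \mathbb W(w)\le-6\big)\ge\mathbb P(\mathcal A_1,\ U_+\le t)\,\mathbb P(U_-\le-t-6)\ge n^{-\theta_r-C\eta},$$
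with $C$ independent of $\eta$. For small $\eta$, the first term of (4.12) dominates $\Delta_n$. We conclude by (4.11), letting $\eta\downarrow0$. □

### 4.6. Proof of Theorem 3.2

Here $r\ge1/2$. Put $m=n_C$ and $\psi(e)=r\operatorname{sign}(e)|e|^{r-1}$. Let $\psi_n=\psi$ if $r>1/2$, and $\psi_n(e)=\psi(e)1_{|e|>m^{-1/2}}$ if $r=1/2$. Define
$$\kappa_n^2=\mathbb E\psi_n(\varepsilon)^2,\qquad \Psi_k=\sqrt mP_{B_k}(\psi_n(\varepsilon)X),\qquad \Xi_k=\sqrt mP_{B_k}(\varepsilon X).$$
The number $\kappa_n$ is constant if $r>1/2$, and $\kappa_n^2\asymp\log n$ if $r=1/2$.

The $\ell_1$ norm of the Lasso is at most that of the least squares estimator, which we denote by $\hat\beta_k(0)$. So $\sup_\lambda\|\delta_k(\lambda)\|\le C_1$ with probability tending to one.

*Step 1: linearization.* We claim that, uniformly in $\|h\|\le C_1\sqrt m$,
$$mP_{B_k}\ell_{h/\sqrt m}=m\Lambda(\|h\|/\sqrt m)-\langle\Psi_k,h\rangle+o_P(1)\big(\|h\|^2+\kappa_n(1+\|h\|)\big). \tag{4.13}$$

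Put $q_\delta=\ell_\delta+\psi_n(e)\langle x,\delta\rangle$. Let $\|\delta\|\le t$ and $A=t|\Sigma^{-1/2}x|_2$. If $|e|\le2A$, then $|\ell_\delta|\le CA^r$. If $|e|>2A$, Taylor's formula gives
$$|\ell_\delta+\psi(e)\langle x,\delta\rangle|\le CA^2|e|^{r-2}.$$
The part of $q_\delta$ not covered by these two bounds is at most $rA|e|^{r-1}$. It occurs for $|e|\le2A$ if $r>1/2$, and for $|e|$ between $2A$ and $m^{-1/2}$ if $r=1/2$.

By integration, for $m^{-1/2}\le t\le2C_1$, the class $\{q_\delta:\|\delta\|\le t\}$ has an envelope of $L^2(P)$ norm at most $t\,\omega_n(t)$, where:

- if $r>1/2$, the function $\omega_n$ is bounded, does not depend on $n$, and tends to $0$ at $0$ by dominated convergence;
- if $r=1/2$, we may take $\omega_n(t)=C(1+\log(t\sqrt m))^{1/2}$.

For fixed $(x,e)$, $q_\delta(x,e)$ is a function of the real number $\langle x,\delta\rangle$ that is convex or concave on each side of $e$. Membership of $N$ given points in the subgraph of $q_\delta$ is thus determined by the position of $\delta$ relative to $O(N)$ hyperplanes. There are $O(N^p)$ such patterns, so the class is VC-subgraph, with an index bounded in terms of $p$.

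For such a class, the expected supremum of $\sqrt m|P_{B_k}-P|$ is at most a constant times the $L^2$ norm of the envelope [16, Theorems 2.6.7 and 2.14.1]. Summing over dyadic shells with $1\le2^j\le2C_1\sqrt m$, we get
$$\mathbb E\sup_h\frac{m|(P_{B_k}-P)q_{h/\sqrt m}|}{\|h\|^2+\kappa_n(1+\|h\|)}\le C\sum_j\frac{\omega_n(2^j/\sqrt m)}{2^j+\kappa_n}\longrightarrow0 .$$
This proves (4.13). Note that $m\Lambda(\|h\|/\sqrt m)\ge c\|h\|^2$ on the range considered, and that this term tends to $a\|h\|^2$ locally uniformly.

Put $h_k(\lambda)=\sqrt m\,\delta_k(\lambda)$, $\lambda'=\min\mathcal G$ and $\mathbf 1=(1,\dots,1)$. By (4.6),
$$h_k(\lambda')=h_k(0)+o_P(1)=\frac{\Sigma^{-1}}{V-1}\sum_{l\ne k}\Xi_l+o_P(1).$$
For $\lambda\in\mathcal G^*$, the vector $h_k(\lambda)$ vanishes outside $S$, so $\|h_k(\lambda)-\mathbf 1\|^2\ge1/K$.

*Step 2: the case $r>1/2$.* Since $\mathbb E\,\varepsilon\psi(\varepsilon)=2a$, the vectors $\Xi_k$ and $\Psi_k-2a\Xi_k$ converge jointly to independent centered Gaussian vectors. The limit of $\Xi_k$ is nondegenerate. For every $\eta>0$, the event
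$$\{|\Xi_k-\Sigma\mathbf 1|_2<\eta\text{ and }|\Psi_k-2a\Xi_k|_2<\eta\text{ for all }k\}$$
therefore has probability bounded away from zero.

On this event, outside a set of vanishing probability, (4.13) is positive when $\|h\|$ exceeds a large constant. For the remaining $h$, it equals $a\|h-\mathbf 1\|^2-a\|\mathbf 1\|^2+O(\eta)+o_P(1)$. Since $\|\mathbf 1\|^2\ge1/K$, we obtain
$$m\min_{\mathcal G^*}M-mM(\lambda')\ge a/K-O(\eta)-o_P(1).$$
Take $\eta$ small and apply (4.11).

*Step 3: the case $r=1/2$.* We have $\mathbb E|\psi_n(\varepsilon)|^3\le Cm^{1/4}$ and $\mathbb E\,\varepsilon\psi_n(\varepsilon)=o(\kappa_n)$. By Lyapunov's theorem, the vectors $\Xi_k$ and $\Psi_k/\kappa_n$ converge jointly to independent $\mathcal N(0,\Sigma)$ vectors. Let $g$ equal $z$ on $S$ and $1$ elsewhere. The event
$$\{|\Xi_k-\Sigma\mathbf 1|_2<\eta\text{ and }|\Psi_k/\kappa_n-g|_2<\eta\text{ for all }k\}$$
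has probability bounded away from zero. We work on this event, with $\eta$ small, and discard sets of vanishing probability. Then $\operatorname{sign}\hat\beta_k(0)=g$.

Let $\Delta=\hat\beta_k(\lambda)-\hat\beta_k(0)$. By (4.6), $\hat\Sigma\Delta=-\lambda\hat g$, so $|\Delta|_2\le C\lambda$. Monotonicity of the subdifferential gives
$$\langle g,\Delta\rangle\le\langle\hat g,\Delta\rangle=-\Delta^t\hat\Sigma\Delta/\lambda\le-c|\Delta|_2 .$$
For $\lambda\in\mathcal G^*$, it follows that
$$-\langle\Psi_k,h_k(\lambda)-h_k(0)\rangle\ge c\kappa_n\|h_k(\lambda)-h_k(0)\|\ge c'\kappa_n(1+\|h_k(\lambda)\|).$$
Inserting this into (4.13) gives
$$m\min_{\mathcal G^*}M-mM(\lambda')\ge(c'-o_P(1))\kappa_n-O(1).$$
The right-hand side tends to infinity, and (4.11) applies. □

### 4.7. Proof of Theorem 3.3

Put $m=n_V$ and $\bar\lambda=\sqrt{(\log p)/n}$. The assumptions give $\sqrt s\,\bar\lambda=o(\tau)$ and $\tau\log p\to0$.

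Let $\mathsf s_t(y)=\operatorname{sign}(y)(|y|-t)_+$, acting coordinatewise on vectors. Since $1\le m\tau^2\le p-s$, there is $t\in[0,C\sqrt{\log p}]$ such that
$$(p-s)\,\mathbb E\,\mathsf s_t(\varepsilon)^2=m\tau^2 .$$
Put $\lambda_*=t/\sqrt m$, and choose $\lambda'\in\mathcal G$ within $K/n$ of $\lambda_*$.

Let $I=\{i:|\varepsilon_i|\le\tau^{2/3}\}$, and let $\mathcal H$ be the $\sigma$-field generated by $I$ and $(X_i,\varepsilon_i)_{i\notin I}$. We show that, to first order, the fitted vectors depend only on $\mathcal H$, while the fluctuations of the criterion come only from the observations in $I$.

*Step 1: the fitted vectors.* Fix $k$ and use the notation of (4.6). Let $\mathbf e$ be the unit vector obtained from $\boldsymbol\varepsilon$ by setting its entries in $I$ to zero and normalizing. Put
$$\zeta=\mathbf X^t\mathbf e/\sqrt m,\qquad \delta_k^0=\mathsf s_{\lambda_*}(\beta^*+\zeta)-\beta^* .$$
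The vector $\delta^0_k$ is a function of $D_k$ and is also $\mathcal H$-measurable. We claim that
$$|(\delta_k^0)_S|_2=o_P(\tau),\qquad|\delta_k^0|_2=\tau(1+o_P(1)),\qquad|\delta_k(\lambda')-\delta_k^0|_2=o_P(\tau). \tag{4.14}$$

Given the noise, $\sqrt m\,\zeta$ is a standard Gaussian vector. The first claim follows from $|(\delta_k^0)_S|_2\le\sqrt s(|\zeta|_\infty+\lambda_*)$. The variable $|(\delta_k^0)_{S^c}|_2$ has second moment $\tau^2$. Its variance is at most $1/m=o(\tau^2)$, by the Gaussian Poincaré inequality. This gives the second claim.

For the third, put $t'=1/(1+t)$ and $A=S\cup\{j:\sqrt m|\zeta_j|\ge t-t'\}$. The set $A$ contains the support of $\delta^0_k$. Gaussian tail bounds give
$$\mathbb P(|\varepsilon|\ge t-t')\le C\,\mathbb P(|\varepsilon|\ge t+t')\le C(1+t)^2\,\mathbb E\,\mathsf s_t(\varepsilon)^2 .$$
Hence $\mathbb E|A|\le Cn\tau^2\log p$, and $\bar\lambda\sqrt{|A|}=O_P(\tau\log p)=o_P(1)$.

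We have $\delta_k^0=\zeta-\lambda_*g$ for some $g\in\partial|\cdot|_1(\beta^*+\delta_k^0)$. With $\Delta=\delta_k(\lambda')-\delta_k^0$, equation (4.6) becomes
$$\hat\Sigma\Delta+\lambda_*(\hat g-g)=f,\qquad f=(I_p-\hat\Sigma)\delta_k^0+(\xi-\zeta)+(\lambda_*-\lambda')\hat g .$$
Each term of $f$ has sup norm $O_P(\tau\bar\lambda)$:

- The matrix $m(\hat\Sigma-\zeta\zeta^t)$ is Wishart with $m-1$ degrees of freedom and is independent of $\zeta$. By Bernstein's inequality, the first term is at most $O_P(\tau\bar\lambda)+|\zeta|_\infty^2\sqrt{|A|}\,|\delta_k^0|_2=O_P(\tau\bar\lambda)$.
- Since $\sum_{i\in I}\varepsilon_i^2=O_P(n\tau^2)$, we have $|\boldsymbol\varepsilon/m-\mathbf e/\sqrt m|_2=O_P(\tau/\sqrt n)$. Given the noise, this is the standard deviation of each Gaussian coordinate of the second term.
- The third term is at most $K/n$.

We have $\lambda_*(\hat g_j-g_j)\Delta_j\ge0$ for every $j$. For $j\notin A$, this quantity is at least $t'|\Delta_j|/\sqrt m$. Therefore
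$$\Delta^t\hat\Sigma\Delta+c(n\log p)^{-1/2}|\Delta_{A^c}|_1\le|f|_\infty|\Delta|_1 .$$
As $|f|_\infty=o_P((n\log p)^{-1/2})$, it follows that $|\Delta|_1\le2\sqrt{|A|}\,|\Delta|_2$ with probability tending to one.

By [13, Theorem 1], with probability tending to one,
$$|\mathbf Xy|_2/\sqrt m\ge|y|_2/4-9\sqrt{(\log p)/m}\,|y|_1\qquad\text{for all }y\in\mathbb R^p .$$
Thus $\Delta^t\hat\Sigma\Delta\ge|\Delta|_2^2/64$, and $|\Delta|_2=O_P(\tau\bar\lambda\sqrt{|A|})=o_P(\tau)$. This proves (4.14).

By (4.1), (4.14) and (4.3) applied conditionally on $D_k$,
$$\tau^{-2}M(\lambda')=a+U_n+o_P(1),\qquad U_n=\frac{\tau^{-2}}V\sum_{k=1}^V(P_{B_k}-P)\ell_{\delta_k^0}.$$

*Step 2: the joint limit.* Fix $x_1,\dots,x_J\ge0$. Each of the variables $N_n(x_1),\dots,N_n(x_J),U_n$ has the form
$$\tau^{-H}n^{-1/2}\sum_{k=1}^V\sum_{i\in B_k}\big(\ell_{\delta^{(k)}}(X_i,\varepsilon_i)-P\ell_{\delta^{(k)}}\big),$$
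where $\delta^{(k)}$ has norm $O_P(\tau)$ and is measurable with respect to both $D_k$ and $\mathcal H$.

Let $\chi=1_{|e|\le\tau^{2/3}}$ and $\pi_n=P\chi\asymp\tau^{2/3}$. Let $P'$ be $P$ conditioned on $\chi=1$. For $\|\delta\|=O(\tau)$, (4.2) gives
$$\begin{aligned}P\big(\ell_\delta-P\ell_\delta-\chi(\ell_\delta-P'\ell_\delta)\big)^2&\le P\big((1-\chi)\ell_\delta^2\big)+\pi_n(P'\ell_\delta)^2\\&\le C\|\delta\|^2\tau^{2(2r-1)/3}=o(\tau^{2H}).\end{aligned} \tag{4.15}$$
Conditioning on $D_k$, we may therefore replace each summand by $\chi(\ell_{\delta^{(k)}}-P'\ell_{\delta^{(k)}})$, with total error $o_P(1)$.

Given $\mathcal H$, the observations in $I$ are independent with law $P'$. The new summands are thus conditionally independent and centered, across all folds. Moreover, $|B_k\cap I|/(n_C\pi_n)\to1$ in probability.

By (4.14), (4.15) and Lemma 4.2, the conditional covariance matrix converges in probability to that of
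$$b\big(\mathbb W(-x_1u),\dots,\mathbb W(-x_Ju),\mathbb W(w)\big),$$
where $w$ is a unit vector orthogonal to $u$. This matrix does not depend on $n$. By (4.3), the conditional sums of third moments are $O_P((n\tau)^{-1/2})$. Lyapunov's theorem and the tightness of $N_n$ show that $(N_n,U_n)$ converges in distribution to $\big(x\mapsto b\mathbb W(-xu),\ b\mathbb W(w)\big)$.

*Step 3: conclusion.* The assumptions of Theorem 2.1 hold for the cap $s$. So (4.10) applies to $\mathcal G_s$ and gives the convergence in distribution
$$\tau^{-2}\Big(\min_{\mathcal G_s}M,\ M(\lambda')\Big)\longrightarrow\Big(\min_{x\ge0}\{ax^2+b\mathbb W(-xu)\},\ a+b\mathbb W(w)\Big).$$
As in Section 4.5, $\mathbb W(w)=U_++U_-$, where $U_-$ is a nondegenerate Gaussian variable independent of the pair formed by $U_+$ and the first coordinate. The second coordinate is therefore strictly smaller than the first with positive probability. Since $\mathcal G^*\subset\mathcal G_s$, the theorem follows from (4.11). □
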